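# A Short Proof of the Complexity Classification of k-Source Spanning Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connamacher and Proskurowski classified four problems that ask for a spanning tree minimizing a combination of distances from given sources to all vertices. Two are NP-complete, already for two sources and unit edge lengths. The other two are solvable in polynomial time for any number of sources and nonnegative edge lengths. We give a short, self-contained proof of this classification. Both hardness results follow from one reduction from Hamiltonian Path, and both algorithms follow from minimizing a piecewise linear function along the edges of the graph.

## 1 Introduction

When several senders multicast over one shared routing tree, the quality of the tree depends on its distances from senders to receivers. Combining these distances by sums and maxima gives the six cost metrics in Table 1. Each defines a decision problem of the following form.

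**k-Source Spanning Tree Problems**

*Instance:* A connected graph $G=(V,E)$ with nonnegative rational edge lengths $l$, a set $S\subseteq V$ of $k\ge1$ sources, and a bound $K$.

*Question:* Does some spanning tree $T$ of $G$ satisfy $cost(T)\le K$?

| | Problem | Cost metric | Complexity | Due to | Proved here in |
|---|---|---|---|---|---|
| 1 | k-SPST | $cost_1(T)=\sum_{s\in S}\sum_{v\in V}d_T(s,v)$ | NP-complete | [3] | Section 2.3 |
| 2 | k-MVST | $cost_2(T)=\max_{v\in V}\sum_{s\in S}d_T(s,v)$ | NP-complete | [2] | Theorem 2.2 |
| 3 | k-MSST | $cost_3(T)=\max_{s\in S}\sum_{v\in V}d_T(s,v)$ | NP-complete | [2] | Theorem 2.3 |
| 4 | k-SVET | $cost_4(T)=\sum_{v\in V}\max_{s\in S}d_T(s,v)$ | P | [2] | Theorem 3.3 |
| 5 | k-SSET | $cost_5(T)=\sum_{s\in S}\max_{v\in V}d_T(s,v)$ | P | [2] | Theorem 3.3 |
| 6 | k-MEST | $cost_6(T)=\max_{s\in S,\,v\in V}d_T(s,v)$ | P | [10, 11] | Section 3.2 |

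*Table 1: The six problems. Hardness holds already for two sources and unit edge lengths.*

As in [2], the number $k$ is part of the instance. Nonnegativity of the lengths is implicit there, in the use of shortest paths trees. All six problems belong to NP, since the cost of a given tree is easy to compute.

Rows 2–5 are the theorem of Connamacher and Proskurowski [2]. They reduce 3-SAT to 2-MVST, following Farley et al. [3], and Exact Cover by 3-Sets to 2-MSST. The latter reduction counts the contribution of every vertex exactly and balances the unused gadgets between the sources. They treat k-SVET and k-SSET by separate structural arguments, which they complete with two theorems of McMahan and Proskurowski [11]. Later work gave specialized algorithms for these two problems [4] and approximation algorithms for the hard ones [1, 12]. Our comparisons are with the proofs in [2]; we have not examined the full texts of [1, 4, 12].

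Section 2 replaces the two reductions by one, whose correctness rests on a single inequality. Long pendant paths make only a few vertices matter, and the contribution of those vertices is balanced automatically. Several ingredients are borrowed. Long connecting paths and the use of pendant vertices as weights appear in [2], and measuring distances from the path between the two sources goes back to [3]. Encoding Hamiltonian paths by layered copies of a graph is a standard device; see, for example, [6].

Section 3 treats k-SVET and k-SSET as one problem. Rooting a shortest paths tree at the midpoint of a longest path is the idea used in [2], and earlier by Hassin and Tamir [9] for minimum diameter spanning trees. The function we minimize is a version of Halpern's cent-dian objective [8], and the search through breakpoints is in the manner of Hakimi [7]. Our contribution in that section is a shorter, common derivation.

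Apart from Dijkstra's algorithm, the only outside result we use is that deciding whether an undirected graph has a Hamiltonian path is NP-complete ([GT39] in [5]).

We write $d_G$ and $d_T$ for distances in $G$ and $T$. The distance from a vertex to a path is the distance to the nearest vertex of that path. A *point* is a vertex or a position inside an edge. Distances from a point inside an edge are measured after subdividing the edge there.

## 2 The Intractable Problems

### 2.1 A Common Construction

Let $H$ be a graph on a set $U$ of $n\ge2$ vertices. We build a graph $G$ with unit edge lengths and two sources $s,t$ in three steps.

1. **Layers.** Take $s$, $t$, and a *copy* $(u,i)$ of each $u\in U$ for each layer $i=1,\dots,n$. Join $s$ to all of layer 1 and $t$ to all of layer $n$. For $i<n$, join $(u,i)$ to $(u',i+1)$ whenever $u$ and $u'$ are adjacent in $H$.
2. **Hubs.** For each $u\in U$, add a *hub* $h_u$. Join it to each of the $n$ copies of $u$ by a new path of $n$ edges, called a *spoke*.
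3. **Tails.** Call the graph built so far the *core*, and let $N$ be its number of vertices. Attach to each hub a new pendant path of $R=2N^2$ edges, called a *tail*.

The graph $G$ is connected and can be built in polynomial time. For a spanning tree $T$ and a source $z$, put

$$D_T(z)=\sum_{u\in U}d_T(z,h_u).$$

Let $B=(n+1)+(n+2)+\dots+2n=n(3n+1)/2$.

**Lemma 2.1.**

(a) *If $H$ has a Hamiltonian path, then $G$ has a spanning tree $T$ with $D_T(s)=D_T(t)=B$ and $d_T(s,h_u)+d_T(t,h_u)=3n+1$ for every $u\in U$.*

(b) *If $G$ has a spanning tree $T$ with $D_T(s)+D_T(t)\le2B$, then $H$ has a Hamiltonian path.*

*Proof.* (a) Let $u_1,\dots,u_n$ be a Hamiltonian path. Take the path $s,(u_1,1),\dots,(u_n,n),t$ together with the spoke from $(u_i,i)$ to $h_{u_i}$ for each $i$. Extend this tree arbitrarily to a spanning tree $T$. Then

$$d_T(s,h_{u_i})=n+i,\qquad d_T(t,h_{u_i})=2n+1-i.$$

These two numbers add up to $3n+1$, and each runs through $n+1,\dots,2n$ as $i$ varies.

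(b) Let $P$ be the $st$-path in $T$. Let $L$ be its length and $j$ the number of hubs on it. The path $P$ enters no tail, and it traverses in full every spoke that it enters. Hence, if $h_u$ is not on $P$, then $d_T(h_u,P)\ge n$, with equality only if $P$ contains a copy of $u$. Since $T$ is a tree, $d_T(s,h_u)+d_T(t,h_u)=L+2d_T(h_u,P)$. Summing over the hubs gives

$$n(3n+1)\;\ge\;D_T(s)+D_T(t)\;\ge\;nL+2n(n-j),\tag{1}$$

so $L\le n+1+2j$.

On the other hand, $P$ contains two spokes at each of its hubs, besides its first and last edges. Thus $L\ge2nj+2$. The two bounds on $L$ give $(2j-1)(n-1)\le0$, so $j=0$.

Therefore $P$ uses no spoke and must cross all $n$ layers, so $L\ge n+1$. This forces equality throughout (1): we have $L=n+1$, and every hub is at distance exactly $n$ from $P$. The first fact says that $P=s,(u_1,1),\dots,(u_n,n),t$ for a walk $u_1,\dots,u_n$ in $H$. The second says that this walk visits all $n$ vertices of $H$. It is therefore a Hamiltonian path. □

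Two evident facts about a spanning tree $T$ and a source $z$ transfer the lemma to the cost metrics. Every core vertex is at distance less than $N$ from $z$. For $1\le i\le R$, the $i$th vertex on the tail of $h_u$ is at distance $d_T(z,h_u)+i$ from $z$.

### 2.2 k-Source Maximum Vertex Shortest Paths Spanning Tree (k-MVST)

**Theorem 2.2.** *2-MVST is NP-complete, even with unit edge lengths.*

*Proof.* The maximum defining $cost_2$ is attained at the end of a tail, so

$$cost_2(T)=2R+\max_{u\in U}\bigl(d_T(s,h_u)+d_T(t,h_u)\bigr).$$

Set $K=2R+3n+1$. If $H$ has a Hamiltonian path, the tree of Lemma 2.1(a) has cost $K$. Conversely, $cost_2(T)\le K$ implies $D_T(s)+D_T(t)\le n(3n+1)=2B$, and Lemma 2.1(b) gives a Hamiltonian path. □

### 2.3 k-Source Maximum Source Shortest Paths Spanning Tree (k-MSST)

**Theorem 2.3.** *2-MSST is NP-complete, even with unit edge lengths.*

*Proof.* Put $C=n(1+2+\dots+R)$. For each source $z$,

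$$\sum_{v\in V}d_T(z,v)=R\,D_T(z)+C+\varepsilon_z,\qquad 0\le\varepsilon_z<N^2=R/2,\tag{2}$$

where $\varepsilon_z$ is the contribution of the core. Set $K=RB+C+R-1$. Since $D_T(z)$ and $B$ are integers, $cost_3(T)\le K$ holds exactly when $D_T(s)\le B$ and $D_T(t)\le B$. By Lemma 2.1, such a tree exists if and only if $H$ has a Hamiltonian path. □

**Corollary 2.4.** *k-MVST and k-MSST, with $k$ part of the instance, are NP-complete.*

The same graph gives row 1 of Table 1. By (2), $cost_1(T)\le2RB+2C+R-1$ holds exactly when $D_T(s)+D_T(t)\le2B$, and Lemma 2.1 applies again.

## 3 The Tractable Problems

Let $G=(V,E)$ now be any connected graph with nonnegative rational edge lengths. Fix nonempty sets $X,Y\subseteq V$, and define

$$e_T(y)=\max_{x\in X}d_T(x,y),\qquad cost(T)=\sum_{y\in Y}e_T(y).$$

The choice $(X,Y)=(S,V)$ gives $cost_4$, and $(X,Y)=(V,S)$ gives $cost_5$. For a point $c$ of $G$, define

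$$r(c)=\max_{x\in X}d_G(c,x),\qquad F(c)=\sum_{y\in Y}\bigl(d_G(c,y)+r(c)\bigr).$$

We show that minimizing $cost$ over spanning trees amounts to minimizing $F$ over points.

### 3.1 From Trees to Points

**Lemma 3.1.**

(a) *For every spanning tree $T$ there is a point $c$ such that $e_T(y)\ge d_G(c,y)+r(c)$ for all $y\in V$.*

(b) *Given a point $c$, one can find in polynomial time a spanning tree $T_c$ such that $e_{T_c}(y)\le d_G(c,y)+r(c)$ for all $y\in V$.*

*Proof.* (a) Choose $x_1,x_2\in X$, possibly equal, at maximum distance $2\rho$ in $T$. Let $c$ be a midpoint of the path between them. For any $y\in V$, the paths from $y$ to $x_1$ and to $x_2$ together cover the $x_1x_2$-path, so one of them passes through $c$. Hence

$$e_T(y)\ge d_T(c,y)+\rho\ge d_G(c,y)+\rho.$$

For $y\in X$ the left side is at most $2\rho$, so $d_G(c,y)\le\rho$. Thus $r(c)\le\rho$, and (a) follows.

(b) If $c$ lies inside an edge, subdivide the edge at $c$. Compute a shortest paths tree rooted at $c$. In it, any $x\in X$ and $y\in V$ are at distance at most $d_G(c,x)+d_G(c,y)\le r(c)+d_G(c,y)$. If $c$ is a new vertex, delete it when it is a leaf, and otherwise merge its two edges back into the original edge. The result is a spanning tree $T_c$ of $G$ with the same distances between vertices of $V$. □

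**Lemma 3.2.** *The function $F$ attains its minimum, and a minimizing point can be found in polynomial time.*

*Proof.* Let $c$ lie on an edge $pq$ of length $\ell$, at distance $\alpha\in[0,\ell]$ from $p$ along the edge. For each $w\in V$,

$$d_G(c,w)=\min\{\,\alpha+d_G(p,w),\;\ell-\alpha+d_G(q,w)\,\}.$$

These expressions involve $|V|$ affine functions of $\alpha$ with slope $1$ and $|V|$ with slope $-1$. Cut $[0,\ell]$ at the at most $|V|^2$ values where a rising function meets a falling one. On each closed piece the functions keep a fixed order. So every $d_G(c,w)$ is affine there, as are $r(c)$ and $F(c)$. It therefore suffices to evaluate $F$ at the vertices and at the at most $|E||V|^2$ cut points. □

### 3.2 The Sums of Vertex and Source Eccentricities (k-SVET and k-SSET)

**Theorem 3.3.** *With nonnegative edge lengths and any number of sources, optimal trees for k-SVET and k-SSET can be found in polynomial time. In particular, both problems are in P.*

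*Proof.* Use Lemma 3.2 to find a point $c^*$ minimizing $F$, and output $T_{c^*}$. Let $T$ be any spanning tree, and let $c$ be the point given for it by Lemma 3.1(a). Summing the inequalities of Lemma 3.1 over $Y$ gives

$$cost(T_{c^*})\le F(c^*)\le F(c)\le cost(T).\qquad\square$$

If $T$ is itself optimal, all these inequalities are equalities. Its midpoint $c$ then minimizes $F$, so every shortest paths tree rooted at $c$ is optimal. This recovers the structural statements of [2, Theorems 3.7 and 3.10].

The proofs also remain valid when the sums over $Y$ in $cost$ and $F$ are replaced by maxima. This gives row 6 of Table 1.

## 4 Conclusion

The classification in [2], together with the two rows known before it, follows from one reduction and one algorithm. The reduction works because a Hamiltonian path attaches exactly one hub to each layer, so the two sources see the same list of distances to the hubs. The algorithm works because, in a tree, the farthest member of a fixed set can always be reached through one common point. We have aimed at short proofs and make no claim of improved running times.
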